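# No timetable for the duality gap: the identification time of safe rules is EXPTIME-hard to predict

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe rules based on the duality gap identify the support of a non-degenerate Lasso solution after finitely many passes of coordinate descent. Known bounds on this number grow linearly with the condition number $\kappa$. We show that no efficient analysis can tell when such a bound is accurate. For every $\alpha\in(0,1)$, it is EXPTIME-complete to distinguish problems identified within $\kappa^\alpha$ passes from problems that need more than $\kappa$. This excludes polynomial-time prediction without any complexity assumption. The lower bound covers the GAP SAFE sphere and dome, their later refinements, and the number of passes needed to reach a given accuracy. Our problems have normalized columns and a unique, non-degenerate solution with eight non-zero coefficients. Prediction remains PSPACE-hard under rounding errors and small perturbations of the observations.

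## 1 Introduction

Thirty years after its introduction, the Lasso (Tibshirani, 1996) remains a default tool for sparse regression, and cyclic coordinate descent (Friedman et al., 2007) is a standard way to compute it. Much of the solver's work goes into coefficients that end up being zero. *Safe rules* remove such variables with a certificate, either before the optimization (El Ghaoui et al., 2012) or during it (Bonnefoy et al., 2015).

Fercoq, Gramfort and Salmon (2015) derived safe rules from the duality gap. Their Theorem 1 and Proposition 2 show that, from some iteration $k_0$ on, exactly the variables of the equicorrelation set survive the test. They give no estimate of $k_0$. Later work has followed two lines.

- The first makes identification happen earlier. It uses better dual points (Massias et al., 2020) or smaller regions, such as the Dynamic Sasvi region or Hölder dome (Yamada and Yamada, 2021; Tran et al., 2022) and the RYU ball (Tran et al., 2023).
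- The second makes identification quantitative. Ndiaye et al. (2020) bound $k_0$ through the rate of the solver and the margin of the inactive variables. Related bounds hold for the support of proximal gradient iterates (Hale et al., 2008; Nutini et al., 2019). For coordinate descent, the rate *after* identification is governed by an explicit spectral radius (Klopfenstein et al., 2020).

One might hope for an equally explicit estimate of $k_0$, accurate on every problem. It could use the exact solution, which is computable in polynomial time (Kozlov et al., 1979), along with the margins and the spectrum of the design. We prove that there is no such estimate.

The closest earlier results concern other algorithms. Predicting the course of the simplex method is PSPACE-complete (Adler et al., 2014; Fearnley and Savani, 2015), and online gradient descent can carry out polynomial-space computations (Chatziafratis et al., 2019). For the Lasso, known obstructions concern the length of the regularization path (Mairal and Yu, 2012) and inexact input (Bastounis et al., 2021). Here the data are exact, the objective is fixed and strongly convex, and the solver is a linearly convergent descent method.

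Our contributions are 1) an unconditional lower bound on the cost of estimating $k_0$, over essentially the whole range left open by the known bound, and 2) a way of running an exponentially long computation inside coordinate descent on a non-degenerate Lasso.

Section 2 recalls the rules and the known bound. Section 3 states and proves the lower bound. Section 4 treats rounding errors.

### 1.1 Model and notation

The design $X=[x_1,\dots,x_p]$ has unit-norm columns and full column rank. The Gram matrix $\Gamma=X^\top X$ has smallest eigenvalue $\mu$ and condition number $\kappa\ge1/\mu$. We write $(t)_+=\max(t,0)$. After rescaling $y$, the tuning parameter is $\lambda=1$, and the primal and dual objectives are
$$P(\beta)=\tfrac12\|y-X\beta\|^2+\|\beta\|_1,\qquad D(\theta)=\tfrac12\|y\|^2-\tfrac12\|\theta-y\|^2 .$$
The dual feasible set is $\Delta_X=\{\theta:\|X^\top\theta\|_\infty\le1\}$. The solutions are $\hat\beta$ and $\hat\theta$, the optimal value is $\hat P$, and the gap is $G(\beta,\theta)=P(\beta)-D(\theta)$.

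A *pass* of coordinate descent performs, for $j=1,\dots,p$,
$$\beta_j\leftarrow \mathrm{ST}\Big(x_j^\top y-\sum_{i\ne j}\Gamma_{ji}\beta_i\Big),\qquad \mathrm{ST}(t)=\operatorname{sign}(t)(|t|-1)_+ .\tag{1}$$
We start from $\beta^0=0$ and write $\beta^k$ for the iterate after $k$ passes. This is the solver in Algorithm 1 of Fercoq et al. (2015), at the first value of the grid. The *size* of a rational problem is its bit length.

### 1.2 Optimality conditions

The dual solution $\hat\theta=y-X\hat\beta$ is the projection of $y$ onto $\Delta_X$. The *equicorrelation set* $\mathcal E=\{j:|x_j^\top\hat\theta|=1\}$ contains the support of $\hat\beta$. The problem is *non-degenerate* when the two coincide. Its *margin* is $\delta=\min_{j\notin\mathcal E}(1-|x_j^\top\hat\theta|)$, with $\delta=1$ if there is no such $j$.

Expanding the squares gives
$$G(\beta,\theta)=\tfrac12\|y-X\beta-\theta\|^2+\big(\|\beta\|_1-\theta^\top X\beta\big).\tag{2}$$
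Taking $\theta=\hat\theta$ yields
$$P(\beta)-\hat P\ge\tfrac12\|X(\beta-\hat\beta)\|^2,\tag{3}$$
with equality when $\beta$ and $\hat\beta$ have the same signs.

## 2 Safe rules and their identification time

A region $\mathcal C$ is *safe* if it contains $\hat\theta$. Its test keeps the variables in $A(\mathcal C)=\{j:\sup_{\vartheta\in\mathcal C}|x_j^\top\vartheta|\ge1\}$ and discards the others.

### 2.1 Spheres and domes

For $\theta\in\Delta_X$, the GAP SAFE sphere has center $\theta$ and radius $\sqrt{2G(\beta,\theta)}$. The Hölder dome is the safe region
$$H(\beta,\theta)=\{\vartheta:\ (\vartheta-\theta)^\top(\vartheta-y)\le0,\ \ \vartheta^\top X\beta\le\|\beta\|_1\}.$$
It lies inside the GAP SAFE dome, which lies inside the sphere (Yamada and Yamada, 2021; Tran et al., 2022). The RYU ball is obtained by adding the two inequalities that define $H$, and it also lies inside the sphere (Tran et al., 2023). One definition therefore covers all these regions.

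**Definition 1.** Let $\rho^k=y-X\beta^k$. A *gap rule* chooses, for each $k$,

- any $\theta^k\in\Delta_X$ whose dual value is at least that of $\rho^k/\max(1,\|X^\top\rho^k\|_\infty)$;
- any region $\mathcal C_k$ that contains $H(\beta^k,\theta^k)$ and lies inside the GAP SAFE sphere of $(\beta^k,\theta^k)$.

Its *identification time* $k_0$ is the least integer such that $A(\mathcal C_k)=\mathcal E$ for all $k\ge k_0$.

### 2.2 An a priori bound

The next statement is the known type of bound (Ndiaye et al., 2020). We prove it in the Appendix to fix the constants.

**Proposition 1.** *Let $Y=1+\|y\|$ and $a_k=(2P(\beta^k)-2\hat P)^{1/2}$.*

*(a) One has $a_{k+1}\le e^{-\mu/(4p^2)}a_k$.*

*(b) If $a_k\le\delta^2/(17Y^2)$, every gap rule has $G(\beta^k,\theta^k)<\delta^2/8$ and $A(\mathcal C_k)=\mathcal E$.*

*Hence $k_0\le\bar k:=\lceil 4p^2\kappa\log(17Y^3/\delta^2)\rceil$.*

For rational data, $\log\kappa$ and $\log(Y/\delta)$ are polynomially bounded in the size, by Cramer's rule. So $\bar k$ equals $\kappa$ up to a polynomial factor.

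## 3 New contributions on the identification time

### 3.1 Support discovery at an unpredictable time

Recall that EXPTIME is the class of languages decidable in time $2^{\mathrm{poly}}$, and that it is strictly larger than P.

**Theorem 1.** *Let $\alpha\in(0,1)$ and $\mathcal L\in\mathrm{EXPTIME}$. From a word $\mathsf w$ one can compute in polynomial time rational $X$, $y$ and $\epsilon>0$ such that the following holds for every gap rule.*

1. *The problem is non-degenerate, $\hat\beta$ has eight non-zero coefficients, and $\bar k\le\kappa^{1+\alpha}$.*
2. *Removing the discarded variables from the solver does not change its iterates.*
3. *If $\mathsf w\notin\mathcal L$, then $k_0\le\kappa^\alpha$, and $G(\beta^k,\theta^k)\le\epsilon$ for all $k\ge\kappa^\alpha$.*
4. *If $\mathsf w\in\mathcal L$, then for all $k\le\kappa$ a fixed inactive variable survives the test and $P(\beta^k)-\hat P>\epsilon$. In particular $k_0>\kappa$.*

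*If $\mathcal L$ is decidable in time $2^{O(|\mathsf w|)}$, then $\kappa=2^{O(|\mathsf w|/\alpha)}$ for long words.*

The proof occupies Sections 3.2 to 3.5. We first draw the consequences.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and consider the GAP SAFE sphere with the rescaled residual as center.*

*(a) Distinguishing $k_0\le\kappa^\alpha$ from $k_0>\kappa$ is EXPTIME-complete.*

*(b) It can be done in time $\kappa^{O(1)}\mathrm{poly}(\text{size})$, but not in time $\kappa^{c\alpha}\mathrm{poly}(\text{size})$, where $c>0$ is an absolute constant.*

*(c) Every upper bound on $k_0$ that is computable in polynomial time exceeds $\kappa$ on infinitely many non-degenerate problems with $k_0\le\kappa^\alpha$.*

*Proof.* To compute $k_0$, run $\bar k$ passes in exact arithmetic. The iterates are bounded, and each update multiplies their common denominator by at most a fixed integer of polynomial length. This gives the upper bounds in (a) and (b). Hardness in (a) is Theorem 1.

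By the time hierarchy theorem (Hartmanis and Stearns, 1965), some language is decidable in time $2^{O(|\mathsf w|)}$ but not in time $O(2^{|\mathsf w|})$. Apply Theorem 1 to it. For small $c$, an algorithm as in (b) would decide it in time $O(2^{|\mathsf w|})$. If (c) failed, comparing the bound with $\kappa$ would decide it in polynomial time on all but finitely many words. ∎

**Remark 1.** By items 3 and 4, the same lower bounds hold for the number of passes needed to reach accuracy $\epsilon$. Accuracy may be measured by the gap or by the primal objective, with or without screening. Testing only every $f$ passes delays the conclusions of item 3 by at most $f$.

### 3.2 Amplification: exploiting the cyclic order

We design the dynamics first and the data afterwards. A *threshold system* starts from $v=0$ and cyclically performs
$$v_j\leftarrow(f_j)_+,\qquad f_j=c_j+\sum_{i\ne j}w_{ji}v_i .$$
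We call $f_j$ the *drive* of $v_j$. We require *scales* $d_j\in(0,1]$ such that $d_j^2w_{ji}=d_i^2w_{ij}$. The *matrix* of the system, defined by $\Gamma_{jj}=1$ and $\Gamma_{ji}=-d_jw_{ji}/d_i$, is then symmetric. All these numbers are rational.

**Lemma 1.** *Suppose that $\Gamma$ is positive definite, and let $\sigma>0$ be a rational with $\sigma|f_j|\le1$ throughout the run. One can compute in polynomial time rational $X,y$ with $X^\top X=\Gamma$ and $x_j^\top y=1+\sigma d_jc_j$. On this problem, the argument of $\mathrm{ST}$ in (1) is $1+\sigma d_jf_j$, and $\beta_j=\sigma d_jv_j$ at all times.*

*Proof.* Symmetric Gaussian elimination writes $\Gamma$ as a sum of terms $\frac ab\,\ell\ell^\top$, with $\ell$ rational and $a,b$ positive integers. The binary expansion of $ab$ writes $a/b=ab/b^2$ as a sum of $O(\log 2ab)$ rational squares. Each square gives a row of $X$. Set $y=X\Gamma^{-1}(1+\sigma d_jc_j)_j$. The last claim follows by induction, since $\mathrm{ST}(1+t)=(t)_+$ for $t\ge-2$. ∎

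Positive definiteness forces $|\Gamma_{ji}|<1$, so a value shrinks whenever it is copied from one coefficient to another. A long computation needs to restore it. We show that the cyclic order allows this.

Assume for now that we may *close* any variable during a pass, meaning that its update sets it to zero. The other variables are *open*. Consider five variables $u_1,\dots,u_5$ with equal scales, zero constants and matrix
$$\Gamma_0=\begin{pmatrix}1&2/5&-5/6&5/6&-5/6\\ 2/5&1&-5/6&5/6&-5/6\\ -5/6&-5/6&1&-0.99&0.99\\ 5/6&5/6&-0.99&1&-0.99\\ -5/6&-5/6&0.99&-0.99&1\end{pmatrix}.$$

**Lemma 2.** *The eigenvalues of $\Gamma_0$ lie in $[10^{-3},4.38]$. For $s\ge0$, three passes with open sets $\{1,2,5\}$, $\{4\}$ and $\{3\}$ give*
$$(0,0,s,0,0)\to(\tfrac56s,\tfrac12s,0,0,\tfrac{10}9s)\to(0,0,0,1.1s,0)\to(0,0,1.089s,0,0).$$

*Proof.* Changing the signs of variables 3 and 5 makes all entries positive. The resulting matrix has eigenvalues $3/5$, $1/100$, $1/100$ on the vectors that sum to zero on both $\{1,2\}$ and $\{3,4,5\}$. On the orthogonal plane its trace is $4.38$ and its determinant is $1.4\cdot2.98-25/6=2/375$. The smaller eigenvalue there is at least $2/(375\cdot4.38)>10^{-3}$.

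In the first pass, $u_1=\frac56s$ and $u_2=\frac56s-\frac25u_1=\frac12s$. Then $u_3$ and $u_4$ are set to zero, so $u_5=\frac56(u_1+u_2)=\frac{10}9s$. In each of the next two passes, the open variable sees one non-zero variable, with weight $0.99$. ∎

The computation to be run is a recurrence
$$z(0)=0,\qquad z(i+1)=(Qz(i)+b)_+ .\tag{4}$$
The following lemma restates a theorem of Siegelmann and Sontag (1995); see the Appendix.

**Lemma 3.** *Let $\mathcal L$ be decidable in time $T=2^{\mathrm{poly}(|\mathsf w|)}$. From $\mathsf w$ one can compute in polynomial time rational $Q,b,Z$ and an integer $m=O(|\mathsf w|+\log T)$, larger than their bit length, such that:*

- *all coordinates of all $z(i)$ lie in $[0,Z-1]$;*
- *if $\mathsf w\notin\mathcal L$, then $z_1(i)=0$ for all $i$;*
- *if $\mathsf w\in\mathcal L$, then $z_1(i)\ge1$ for some $i\le2^m$.*

Let $R$ be the least integer such that
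$$g:=10^{-4}(10/9)^R\,0.99^{2R-1}\ \ge\ 10^4\Big(1+\sum_{i,j}|Q_{ji}|\Big),$$
and put $L=3R+1$. Note that $L=O(m)$.

The *machine* has, for each coordinate $j$ of $z$, a copy $u_1^j,\dots,u_5^j$ of the system above and a *port* $o_j$ with constant $b_j$. We add the symmetric weights $10^{-4}$ between $o_j$ and $u_3^j$, and $Q_{ji}/g$ between $o_j$ and $u_4^i$. The variables are updated by type, in the order $u_1,u_2,u_3,o,u_4,u_5$.

The *schedule* has period $L$. Its first pass opens only the ports. Then come $R$ rounds of three passes, which open the types $\{u_3\}$, $\{u_1,u_2,u_5\}$ and $\{u_4\}$ in turn.

**Lemma 4.** *The matrix of the machine has eigenvalues in $[8\cdot10^{-4},5]$. Under the schedule, the ports hold $z(i+1)$ after pass $iL+1$, and all variables stay below $2gZ$.*

*Proof.* Each of the two added couplings has norm at most $10^{-4}$, which gives the eigenvalues.

The first pass gives $o=(b)_+=z(1)$. Suppose that $o=z$ and all other variables vanish. The next pass gives $u_3=10^{-4}z$ and clears the ports. By Lemma 2, the $R$ rounds end with $u_4=gz$ and all other variables zero, and no value exceeds $gZ/0.99$ meanwhile. The next pass gives $o=(Qz+b)_+$ and clears $u_4$. ∎

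### 3.3 A system that follows its own schedule

Variables will be closed by other variables, through large negative weights. Two ideas come from the theory of Hopfield networks: rapidly decreasing scales make symmetric connections act in one direction, and a clock can gate a simulated network (Orponen, 1996; Šíma et al., 2000). Those networks have non-convex energies. Lemma 2 lets us keep ours convex.

Put $K=L2^m$ and $\tau=1/(8K^2)$. Since $R\ge200$, we have $\tau<10^{-4}$.

**The clock.** Let $\mathrm{st}(x)=(2x+\frac32)_+-(2x+\frac12)_+$. If $x$ is within $1/4$ of an integer, $\mathrm{st}(x)$ is $1$ when that integer is non-negative and $0$ otherwise. From an input $r$, define
$$\phi_m=r,\qquad \phi_i=\phi_{i+1}-L2^i\,\mathrm{st}(\phi_{i+1}-L2^i)\quad(i=m-1,\dots,0).$$
If $|r-k|\le1/4$ for an integer $0\le k<K$, then $\phi_0=(k\bmod L)+(r-k)$.

Consider the four groups $\{o\}$, $\{u_3\}$, $\{u_1,u_2,u_5\}$, $\{u_4\}$. For each, let $\Phi$ be the set of residues $k\bmod L$ at which it is open, and define its *gate*
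$$\chi=\Big(2-4\sum_{l\in\Phi}\big[\mathrm{st}(\phi_0-l)-\mathrm{st}(\phi_0-l-1)\big]\Big)_+ .$$
For $r$ as above, the drive of $\chi$ is $-2$ if the group is open at pass $k$, and $2$ otherwise.

Each positive part in these formulas is one variable, called a *clock unit*. There are $N=O(m)$ of them, and the drive of each is affine in $r$ and in the earlier units. Let $\Lambda\ge2$ bound the sum of the absolute values of the coefficients, constant included, in each of these drives.

**The main system.** It has a parameter $\gamma\in(0,\tau/2]$. Put $q=1-\gamma$ and $U=4ZK$. Table 1 lists its layers in update order.

| Layer | Variables | Drives, before reverse links are added |
|---|---|---|
| Ramp | $r$, $r'$ | $1+(1-\tau)r'$ and $(1-\tau)r$ |
| Stop | $h$ | $8r-8K+4$ |
| Clock | one layer per unit | as above, minus $Mh$ |
| Machine | $u$, $o$ | as in Section 3.2, minus $M(h+\chi)$, with $\chi$ the gate of the group |
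| Trigger | $t$ | $4o_1-2$ |
| Trap | $s_1$ | $U+t+\frac{3q}5s_2-\frac{4q}5s_3$ |
| | $s_2$ | $4U+\frac{3q}5(s_1-U)$ |
| | $s_3$ | $3U-\frac{4q}5(s_1-U)$ |

*Table 1: The main system.*

Here $M=2+\Lambda K+\Lambda'$, where $\Lambda'$ bounds the absolute drives of Section 3.2 when all machine variables lie in $[0,2gZ]$.

The $\ell$-th layer has scale $\eta^\ell$, except that the scale $d$ of the trap carries an additional factor $\gamma$. Weights within a layer are symmetric. A term $wv_i$ in the drive of a variable $j$ of a later layer is called a *link*. For each link we add the *reverse link* $w(d_j/d_i)^2v_j$ to the drive of $i$, so that the condition on the scales holds.

Let $F$ be the total absolute weight of the links, and set
$$V=\max(10/\tau,\ \Lambda^NK+1,\ 2gZ,\ 5U),\qquad \zeta=\min(\tau/16,\ \Lambda^{-N}),\qquad \eta=\frac{\zeta}{2FV}.$$
These numbers have $\mathrm{poly}(m)$ bits and do not depend on $\gamma$.

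**Proposition 2.** *The main system has the following properties.*

*(a) The smallest eigenvalue of its matrix lies in $[\gamma/2,\gamma]$, and the largest is at most $6$. Without the trap, the smallest is at least $\tau/2$.*

*(b) All variables stay in $[0,V]$.*

*(c) At every pass $k\ge K$, one has $r,r',h\ge1$, and all clock, machine and trigger variables have drive at most $-1$.*

*(d) After pass $k\ge1$, the trap equals $U(1,4,3)+e_k(1,\frac{3q}5,-\frac{4q}5)$ with $0\le e_k\le U$. If $\mathsf w\notin\mathcal L$, then $e_k=0$ for all $k$. If $\mathsf w\in\mathcal L$, then $e_k\ge q^{2k}$ for all $k\ge K$.*

*Proof.* The ramp counts the passes, the gates enforce the schedule, and the stop ends the computation at pass $K$. The reverse links perturb the clock, but an open gate is exactly zero, so the machine computes exactly. The full argument is in the Appendix. ∎

The trap carries the slowest mode of the problem. By (d), this mode is excited if and only if $\mathsf w\in\mathcal L$.

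### 3.4 Keeping the rules silent

The machine consists of inactive variables, so a rule could destroy the computation by discarding them. The next lemma prevents this. It shows that an unsolved part of a problem blocks the screening of an orthogonal part, whatever the dual point.

**Lemma 5.** *Let $X=\operatorname{diag}(X',X'')$, and split $y$, $\beta$ and $\hat\beta$ accordingly. Let $\mu'$ be the smallest eigenvalue of $X'^\top X'$, and let $\omega=(X''^\top X'')^{-1}(X''^\top y''-\mathbf 1)$. If*
$$\mu'\operatorname{dist}(\hat\beta',\mathbb R\beta')^2\ge8\|\omega\|_1,\tag{5}$$
*then for every $\theta\in\Delta_X$, all variables of $X''$ belong to $A(H(\beta,\theta))$.*

*Proof.* Write $P'$ and $G'$ for the objective and gap of the first part. Let $s\ge0$ minimize $P'(s\beta')$, and put $\rho=y'-sX'\beta'$. Optimality of $s$ gives $\rho^\top X'\beta'\le\|\beta'\|_1$, with equality if $s>0$. Define
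$$\vartheta'=\tfrac12(\theta'+\rho),\qquad \vartheta''=y''-X''\omega .$$
Since $X''^\top\vartheta''=\mathbf 1$, it suffices to show that $\vartheta\in H(\beta,\theta)$.

The inequality $\vartheta^\top X\beta\le\|\beta\|_1$ holds in each part. For the other inequality, (2), (3) and (5) give
$$(\vartheta'-\theta')^\top(\vartheta'-y')=-\tfrac14\|\rho-\theta'\|^2-\tfrac s2(\rho-\theta')^\top X'\beta'=-\tfrac12G'(s\beta',\theta')\le-2\|\omega\|_1 .$$
In the second part,
$$(\vartheta''-\theta'')^\top(\vartheta''-y'')=-(\mathbf 1-X''^\top\theta'')^\top\omega\le2\|\omega\|_1 .$$
The sum is non-positive. ∎

### 3.5 Proof of Theorem 1

**The problem.** Increasing $m$ preserves Lemma 3, so we assume that $m$ exceeds a constant depending on $\alpha$. Take $\gamma=2^{-\lceil3/\alpha\rceil m}$, which is then at most $\tau/2$. The design is block diagonal, with three parts obtained from Lemma 1.

- The *main part* is the main system. We choose $\sigma\le1$ with $\mathrm{poly}(m)$ bits so that $\sigma|f_j|\le1$ whenever all variables lie in $[0,V]$, and so that $\|\Gamma^{-1}(\sigma d_jc_j)_j\|_1\le\tau^3/200$.
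- The *ballast* has two variables, with drives $\tau+(1-\tau)v_2$ and $\tau+(1-\tau)v_1$. Its scales and its $\sigma$ equal $1$.
- The *probe* is one variable, with design $1$ and observation $1-\delta$, where
$$a_\star=\tfrac13\,4^{-24}\sigma d,\qquad \delta=\gamma a_\star^2/32 .$$

Since $d\le\gamma\le\tau$, we have $\delta\le\tau^3/200$. Put $\epsilon=\delta$. Everything is computed in time $\mathrm{poly}(m)$. Proposition 2(a) gives
$$1/\gamma\le\kappa\le12/\gamma,$$
which also proves the last sentence of the theorem.

**Item 1.** The probe stays at zero and has margin $\delta$. After $k\ge1$ passes, the ballast equals
$$\big(1-(1-\tau)^{2k-1},\ 1-(1-\tau)^{2k}\big),\tag{6}$$
so its solution is $(1,1)$.

The iterates converge to $\hat\beta$ by Proposition 1(a). Let $k\to\infty$ in Proposition 2(c) and (d). The support of the main part is $\{r,r',h,s_1,s_2,s_3\}$. By Lemma 1, each of its other variables has $x_j^\top\hat\theta\in[0,1-\sigma d_j]$, and $\sigma d_j\ge\delta$.

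The problem is thus non-degenerate, with eight active variables and margin $\delta$. Moreover $\bar k\le\kappa\,\mathrm{poly}(m)\le\kappa^{1+\alpha}$, because $\kappa^\alpha\ge8^m$.

**Item 2.** Let $k\le K$, and apply Lemma 5 with the ballast as first part. Here $\mu'=\tau$ and $\|\omega\|_1\le\tau^3/100$. For $k\ge1$, formula (6) gives
$$\operatorname{dist}(\hat\beta',\mathbb R\beta')=\frac{|\beta'_1-\beta'_2|}{\|\beta'\|}\ge\frac{\tau(1-\tau)^{2K}}{\sqrt2}\ge\frac\tau3 .$$
For $k=0$ the distance is $\sqrt2$. So (5) holds. The ballast variables are active, hence no variable at all is discarded up to pass $K$.

From pass $K$ on, all inactive variables are zero by Proposition 2(c). Removing them has no effect, whether they are frozen or reset to zero.

**Item 3.** Let $\mathsf w\notin\mathcal L$. From pass $K$ on, all coefficients are at their optimal values except five: the ramp, the stop and the ballast. On these five, a pass is a pass of coordinate descent for the Lasso with the other coefficients fixed. Their Gram matrix has smallest eigenvalue at least $\tau/2$, so Proposition 1(a) gives
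$$a_k\le\|y\|\,e^{-\tau(k-K)/200}.$$
Proposition 1(b) applies as soon as
$$k\ge K+200\,\tau^{-1}\log(17Y^3/\delta^2).$$
The right-hand side is at most $4^m\mathrm{poly}(m)\le8^m\le\kappa^\alpha$. For such $k$, we get $A(\mathcal C_k)=\mathcal E$ and $G(\beta^k,\theta^k)<\delta^2/8\le\epsilon$.

**Item 4.** Let $\mathsf w\in\mathcal L$. For $k\le K$, the probe survives by the proof of item 2. By (3), the ballast alone gives $P(\beta^k)-\hat P\ge\tau^3/18>\epsilon$.

For $K\le k\le12/\gamma$, Proposition 2(d) gives $e_k\ge(1-\gamma)^{24/\gamma}\ge4^{-24}$. The distance from $U(4,3)$ to the line spanned by $(s_2,s_3)$ is
$$\frac{U|4s_3-3s_2|}{\|(s_2,s_3)\|}\ge\frac{5Uqe_k}{6U}\ge\frac{e_k}3 .$$
Apply Lemma 5 with the probe as second part. Restricting to the coordinates $s_2,s_3$ shows that $\operatorname{dist}(\hat\beta',\mathbb R\beta')\ge a_\star$. The left side of (5) is therefore at least $\gamma a_\star^2/2=16\delta$, while $\|\omega\|_1=\delta$. The probe survives, and (3) gives $P(\beta^k)-\hat P\ge8\delta>\epsilon$. ∎

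## 4 Coordinate descent in finite precision

Theorem 1 stores a long tape in the digits of a few rational numbers, so it needs exact arithmetic. A solver with registers of polynomial length can be simulated in polynomial space. PSPACE-hardness is then the most one can expect, and it holds.

**Theorem 2.** *Let $\alpha\in(0,1)$ and $\mathcal L\in\mathrm{PSPACE}$. From $\mathsf w$ one can compute in polynomial time $X,y,\epsilon$ and an integer $B=\mathrm{poly}(|\mathsf w|)$ with the following property. Items 1 to 4 of Theorem 1 hold when $y$ is replaced by any vector within distance $2^{-B}$, and the argument of every $\mathrm{ST}$ is altered by an arbitrary error of at most $2^{-B}$.*

*Proof.* We use the same construction with a Boolean network, which corrects its own errors.

Let $\mathrm{sat}(x)=(x)_+-(x-1)_+$. One step of a polynomial-space machine is computed by a layered circuit of polynomial size, made of NAND gates $\mathrm{sat}(5-3x-3x')$ and copy gates $\mathrm{sat}(3x-1)$. Copy the outputs back to the inputs, and initialize each layer with its values on the initial configuration. This gives a synchronous network $\pi(i+1)=\mathrm{sat}(Q^\circ\pi(i)+b^\circ)$ whose arguments lie in $\{-1,2,5\}$. Let $\pi_1$ flag acceptance. Convert this network to the form (4) by formula (7) of the Appendix, with $m=\mathrm{poly}(|\mathsf w|)$, and build the problem of Section 3.5.

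Call a quantity *negligible* if it is at most $2^{\mathrm{poly}(m)-B}$, for a polynomial that depends neither on $B$ nor on the pass. A change of $y$ acts as one more error in (1). By Lemma 1, all errors amount to negligible perturbations of the drives.

*The gates.* The proof of Proposition 2 tolerates perturbations of size $\zeta$ in the ramp, stop, clock, trigger and closed variables. The reverse links use only $\zeta/2$. These parts of the proof remain valid as long as the machine and the trap obey their bounds.

*The machine.* A period has $O(m)$ passes. So the ports follow (4), with an error of negligible size $\xi$ inside each positive part. In the notation of (7), we claim that $z^0$ stays within $\xi$ of $1$, and that $z^+-z^-$ stays within $2\xi$ of the correct Boolean state.

This holds after the first step. If it holds at some step, each coordinate of $\psi$ is negligibly close to $-1$, $2$ or $5$. The two positive parts built from it are then both zero or both positive. Their difference is $0$, or within $2\xi$ of $1$, which proves the claim. The bounds on the machine persist, and the trigger is zero or at least $1$ according to the value of $\pi_1$.

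*The linear parts.* The ballast and the trap remain positive. They follow linear recurrences with contraction factors $(1-\tau)^2$ and $q^2$. After pass $K$, the five variables of item 3 are positive as well. Their recurrence is linear, and it contracts the Gram norm by $e^{-\tau/200}$, by the proof of Proposition 1(a) applied to a quadratic. In all three cases the accumulated error is negligible.

*The tests.* Both $\hat\theta$ and $X\hat\beta$ are 1-Lipschitz in $y$. Hence $\hat\beta$, $\omega$ and the margins change negligibly, and the support and signs are unchanged. Both uses of (5), and both comparisons with $\epsilon$ in item 4, had a constant factor to spare. For item 3, (3) is an equality, so the bound on $a_k$ holds up to a negligible term. Proposition 1(b) then applies after $4^m\mathrm{poly}(m)$ passes.

A sufficiently large polynomial $B$ meets all these requirements. ∎

## 5 Conclusion

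The finite identification theorem for GAP SAFE rules admits no efficiently computable estimate of $k_0$ that is accurate on every problem. The known bound is of order $\kappa$, and deciding whether it is nearly attained or exponentially pessimistic costs a power of $\kappa$, as running the solver does. Better dual points and smaller regions, down to the Hölder dome, do not change this.

These are worst-case results, and our problems are exponentially ill-conditioned. Superpolynomial conditioning is unavoidable, since $k_0$ is computable in polynomial time when $\kappa$ is polynomially bounded. The construction uses the cyclic order, and the case of randomly ordered updates remains open.

## A Supplementary materials

### A.1 Proof of Proposition 1

(a) Let $\Delta=\beta^{k+1}-\beta^k$. Each update minimizes a 1-strongly convex function of one coordinate, so $a_k^2-a_{k+1}^2\ge\|\Delta\|^2$. By the optimality of each update, the vector with entries $\sum_{i>j}\Gamma_{ji}\Delta_i$ is a subgradient of $P$ at $\beta^{k+1}$. Its norm is at most $p\|\Delta\|$. Since $P$ is $\mu$-strongly convex,
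$$a_{k+1}^2\le\frac{p^2}{\mu}\|\Delta\|^2\le\frac{p^2}\mu(a_k^2-a_{k+1}^2).$$
We conclude with $\log(1+x)\ge x/2$ on $[0,1]$.

(b) Write $a=a_k\le1$. By (3), $\|\rho^k-\hat\theta\|\le a$, so $s=\max(1,\|X^\top\rho^k\|_\infty)\le1+a$. Both $\|\hat\theta\|$ and $\|\hat\theta-y\|$ are at most $\|y\|$. It follows that $\|\rho^k/s-\hat\theta\|\le aY$ and
$$G(\beta^k,\theta^k)\le\tfrac12a^2+aY\|y\|+\tfrac12a^2Y^2\le2aY^2<\delta^2/8 .$$
The region $\mathcal C_k$ contains $\hat\theta$ and has diameter less than $\delta$, so $A(\mathcal C_k)=\mathcal E$.

The bound on $k_0$ follows from $a_0\le\|y\|$. ∎

### A.2 Proof of Lemma 3

We use the following result of Siegelmann and Sontag (1995). For every Turing machine there are a rational matrix $Q^\circ$ and a rational vector $b^\circ$ with this property. From an input $\mathsf w$ one can compute in polynomial time a rational vector $\pi(0)$, with $O(|\mathsf w|)$ bits and entries in $[0,1]$, whose orbit under
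$$\pi(i+1)=\mathrm{sat}(Q^\circ\pi(i)+b^\circ),\qquad \mathrm{sat}(x)=(x)_+-(x-1)_+,$$
satisfies:

- if the machine does not halt, then $\pi_1(i)=0$ for all $i$;
- if it halts in $T$ steps, then $\pi_1(i)=1$ for some $i\le\mathrm{poly}(T+|\mathsf w|)$.

Apply it to a machine for $\mathcal L$ that loops instead of rejecting. Let $z=(z^+,z^-,z^0)$ evolve by
$$\psi=Q^\circ(z^+-z^-)+z^0b^\circ+(1-z^0)\pi(0),\qquad (z^+,z^-,z^0)\leftarrow\big((\psi)_+,\,(\psi-\mathbf 1)_+,\,1\big).\tag{7}$$
This has the form (4), and $z^+(i+1)-z^-(i+1)=\pi(i)$ for all $i\ge0$. The coordinate $z_1=z_1^+$ is zero when $\pi_1=0$, and at least $1$ when $\pi_1=1$. Take $Z=2+\|Q^\circ\|_\infty+\|b^\circ\|_\infty$, where $\|Q^\circ\|_\infty$ is the largest absolute row sum. ∎

### A.3 Proof of Proposition 2

**The spectrum.** The diagonal blocks of the layers other than the trap have eigenvalues in $[\tau,5]$. A link of weight $w$ adds a symmetric matrix of norm at most $|w|\eta$, and $F\eta\le\tau/2$. This gives the claim without the trap. The block of the trap has eigenvalues $\gamma$, $1$ and $2-\gamma$, and its only link has norm $\eta\gamma\le\gamma/2$. This proves (a).

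For the other claims we use induction on the individual updates. As long as all variables lie in $[0,V]$, the reverse links change each drive by at most $FV\eta^2\le\zeta/2$. We go through the layers in order and allow a change of up to $\zeta$.

**Ramp.** Without perturbation, $r$ would equal $\bar r_k=\sum_{i<k}(1-\tau)^{2i}$ at pass $k$. This sequence is increasing, bounded by $1/\tau$, and satisfies $0\le k-\bar r_k\le\tau k^2$. The perturbations move $r$ by at most $2\zeta/\tau\le1/8$. Hence
$$|r-k|\le\tfrac14\quad(k\le K),\qquad r\ge K-\tfrac14\quad(k\ge K).$$
Also $r,r'\le1/\tau+1$ at all times, and $r'\ge1$ for $k\ge K$.

**Stop.** For $k<K$ the drive is at most $-2+\zeta$, so $h=0$. For $k\ge K$,
$$h\ge8r-8K+3\ge\max(1,r/K).$$
In all cases $h\le8r\le10/\tau$.

**Clock.** Let $k<K$, so that $h=0$. Compare the units with their unperturbed values at the same input $r$. By induction on $i$, the drive of the $i$-th unit is off by at most $(1+\Lambda+\dots+\Lambda^{i-1})\zeta\le1$. Its value is at most $\Lambda^iK+1$. So the gate of an open group is exactly $0$, and the gate of a closed group is at least $1$.

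Let $k\ge K$. If the earlier units have been set to zero in this pass, the next one has drive at most
$$\Lambda r-Mh+1\le(\Lambda K-M)h+1\le-1 .$$
Thus all units vanish.

**Machine and trigger.** If $k\ge K$, or if its group is closed, a machine variable has drive at most $\Lambda'-M+1\le-1$ and is set to zero.

The trigger has drive at most $-1$ whenever $o_1=0$. It is at least $1$ whenever $o_1\ge1$, and it never exceeds $4Z$.

For an open variable at a pass $k<K$, the term $M(h+\chi)$ vanishes. The only reverse link entering the machine goes from $t$ to $o_1$. When the ports are open, either $k=1$ or they were closed in the previous pass. In both cases $t=0$ when $o_1$ is updated.

The machine therefore follows the schedule exactly for $k<K$. By Lemma 4, its variables stay below $2gZ$, and its ports take the values $z(1),\dots,z(2^m)$. By Lemma 3, the trigger is always zero if $\mathsf w\notin\mathcal L$. If $\mathsf w\in\mathcal L$, it is at least $1$ at some pass before $K$.

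**Trap.** No reverse link enters the trap. Let $t_k$ be the trigger at pass $k$. The form $\frac35s_2-\frac45s_3$ vanishes both at the initial value $(0,0)$ and at $U(4,3)$. Substituting in Table 1 gives the formula in (d), with
$$e_0=0,\qquad e_k=q^2e_{k-1}+t_k .$$
Since $0\le t_k\le4Z$, and $t_k=0$ for $k\ge K$, we have $0\le e_k\le4ZK=U$. The three variables are thus positive and at most $5U$, which justifies the substitution. The two cases of (d) follow from those of the trigger.

Every update stays in $[0,V]$, which closes the induction. ∎
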